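# Sparse Approximations as Targets of Inference: A Topological Lower Bound and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When a regression function is not sparse, one may hope to retain root-$n$ inference by targeting a linear functional of a sparse approximation to it. We study this idea in Gaussian linear models with $\ell_1$-bounded coefficients and a known Riesz representer. We consider all deterministic rules, chosen without reference to the functional, that select an $s$-sparse solution of the population normal equations with tolerance $\lambda$ whenever one exists. Suppose $s\ge32$, $\lambda\le1/16$, and the number of regressors exceeds a constant multiple of $s$. For representers in the unit $\ell_1$ ball, the minimax error under the best rule is of order $n^{-1/2}+\min(\lambda,1/s)$. Thus root-$n$ estimation requires a tolerance of order $n^{-1/2}$ or a target with *at least* order $\sqrt n$ terms. The lower bound rests on the Borsuk–Ulam theorem. It holds whenever the largest design eigenvalue may exceed a constant multiple of $\max(1,s\lambda)$. If that eigenvalue is at most $s\lambda/32$, then under growth conditions we construct a sparse target that is estimable at the root-$n$ rate. We also find the minimax rates for the population Dantzig selector and Lasso when the number of regressors is sufficiently large.

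**Keywords:** Sparse Estimands, De-biased Machine Learning, Minimax Lower Bounds, Borsuk–Ulam Theorem

## 1. Introduction

Let $(Y,X)$ have law $P$, with $X\in\mathbb R^p$ and regression function $\gamma^*(x)=x'\beta^*$. The vector $\beta^*$ has $\ell_1$ norm at most one and may be dense. Let $\gamma_0(x)=x'\beta_0$ be a simpler approximation, which solves the normal equations up to a tolerance $\lambda$:

$$\|\mathrm E X(Y-X'\beta_0)\|_\infty\le\lambda. \tag{1}$$

From $n$ independent observations we wish to estimate

$$\theta_0=\mathrm E\,\alpha(X)\gamma_0(X),\qquad \alpha(x)=x'\rho,$$

where the Riesz representer $\alpha$ is known. This is the most favorable case for de-biasing. The ideal target $\theta^*=\mathrm E\alpha(X)\gamma^*(X)$ is simply the mean of $\alpha(X)Y$, so any difficulty comes from replacing $\gamma^*$ by $\gamma_0$.

**Example 1 (Population Dantzig Selector)** *Take the solution of (1) with the least $\ell_1$ norm.*

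**Example 2 (Population Lasso)** *Minimize $\frac12\mathrm E(Y-X'\beta)^2+\lambda\|\beta\|_1$. The minimizer satisfies (1).*

**Example 3 (Sparsest Solution)** *Take a solution of (1) with the fewest nonzero entries, breaking ties in any way.*

Chernozhukov, Newey and Robins (2018), henceforth CNR, define their target by Example 1. They develop root-$n$ inference for it, and emphasize that it remains meaningful when the approximation error is not small. Their condition R.1(a) requires $\sqrt n\lambda B\to0$, where $B$ bounds the $\ell_1$ norms. Since $|\theta_0-\theta^*|\le\lambda\|\rho\|_1$, this makes the effect of regularizing the target negligible. We ask whether R.1(a) can be relaxed, by a better estimator or by a better definition of the sparse approximation.

Our main result optimizes over both. For $s\ge32$, $\lambda\le 1/16$, $p\ge C_0s$ and $\|\rho\|_1\le1$, with no upper bound on the design eigenvalues, it gives

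$$\inf_{s\text{-sparse rules}}\ \sup_\rho\ \inf_{\text{estimators}}\ \sup_P\ \text{error}\ \asymp\ \frac1{\sqrt n}+\Big(\lambda\wedge\frac1s\Big).$$

Under the conditions stated in Section 2, our findings are as follows.

1. For targets with $s\ll\sqrt n$ terms, root-$n$ estimation requires $\sqrt n\lambda=O(1)$, however the target is selected.
2. In the worst case, changing the target does not remove the approximation error. It returns as estimation error, and an optimal estimator simply estimates $\theta^*$.
3. A bound $\Lambda$ on the largest design eigenvalue changes the answer at $s\lambda\asymp\Lambda$. Beyond this threshold, and under growth conditions, a suitable sparse target is root-$n$ estimable without R.1(a).
4. Assuming sparsity only at the true law does not rescue Examples 1 and 2. For the Lasso target with many regressors, de-biasing cannot improve the order of the error over the better of two simple estimators, a plug-in estimator and the estimator of $\theta^*$.

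Known lower bounds for de-biased inference concern the unregularized target [Cai and Guo (2017); Javanmard and Montanari (2018); Bradic et al. (2019); Hu and Simchi-Levi (2026)]. They rely on uncertainty about the representer, which is absent here. Hirano and Porter (2012) rule out regular estimation of nondifferentiable functionals, which does not by itself rule out the root-$n$ rate. Leeb and Pötscher (2008) and Xu et al. (2012) exhibit defects of sparse *estimators*, whereas our estimators are unrestricted. Dicker and Lin (2013) identified the geometry behind non-uniqueness of the Dantzig selector, and we use it in one example.

The closest predecessors of our argument are in approximation theory. Kainen et al. (1999) show that best approximation by neural networks cannot be continuous. DeVore et al. (1989) use the Borsuk–Ulam theorem to bound continuous approximation schemes, and Chase et al. (2024) use it to bound replicable learning. Our lower bound applies to approximations that are far from best, and it gives the exact order of their jumps. To our knowledge, a minimax rate over the choice of sparse estimand has not been obtained before.

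**Notation.** We write $G=\mathrm EXX'$ and $\|v\|_G=(v'Gv)^{1/2}$. The number of nonzero entries of $v$ is $\|v\|_0$, and $v_S$ is its restriction to $S$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$, and $e_j$ is the $j$-th coordinate vector. Sample averages are denoted by $\mathbb E_n$ and total variation distance by TV. The constants $c,C,C_0$, and those implicit in $\lesssim$ and $\asymp$, are absolute.

## 2. Minimax Rates for Sparse and Regularized Targets

### 2.1. Sparse Rules and Their Risk

Throughout, $p\ge2$, $0<\lambda\le1/16$, $s$ is a positive integer, and $\Lambda,B\in[1,\infty]$. All of these may depend on $n$. Let $\mathcal P$ be the set of laws obeying the following condition.

**G.** *$X\sim N(0,G)$ and $Y=X'\beta^*+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, $\sigma\le1$, and $\|\beta^*\|_1\le1$. The matrix $G$ is positive definite, with diagonal entries at most $1$ and eigenvalues at most $\Lambda$.*

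The case $\Lambda=\infty$ corresponds to CNR, who impose no upper bound on the eigenvalues. Under G, inequality (1) reads $\|G(\beta^*-\beta_0)\|_\infty\le\lambda$.

**Definition 1 (Sparse Rule)** *Let $\mathcal P_{s,\lambda}$ consist of the laws in $\mathcal P$ for which (1) has a solution with at most $s$ nonzero entries. A sparse rule is any map $P\mapsto\beta_0(P)$ on $\mathcal P_{s,\lambda}$ that selects such a solution.*

A rule need not be computable or measurable, and it may depend on $n$. As in CNR, it does not depend on the functional.

**Definition 2 (Risk)** *For a real parameter $\theta$ on a class $\mathcal Q$, let $r_n(\theta,\mathcal Q)$ be the infimum of all $r$ for which some estimator satisfies*

$$\sup_{P\in\mathcal Q}\mathrm P_P(|\hat\theta-\theta(P)|>r)\le1/4.$$

*For a map $\beta_0$ on $\mathcal Q$, set*

$$R_n(\beta_0,\mathcal Q)=\sup_{\|\rho\|_1\le B}r_n\big(\rho'G\beta_0,\ \{P\in\mathcal Q:\|\rho\|_G\le1\}\big).$$

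*Let $R_n^*$ be the infimum of $R_n(\beta_0,\mathcal P_{s,\lambda})$ over all sparse rules.*

Thus $r_n$ is the least half-length of an honest fixed-length 75% confidence interval. The estimator knows both $\rho$ and the rule.

We also use the effective dimension of CNR, with their parameter set taken to be an $\ell_1$ ball:

$$s_P(\beta)=\sup\{\|\delta\|_1^2/\|\delta\|_G^2:\ \delta\ne0,\ \|\beta+\delta\|_1\le\|\beta\|_1\},\qquad s_P(0)=0.$$

If $\beta$ has support $S$, each such $\delta$ obeys $\|\delta\|_1\le2\|\delta_S\|_1$. Hence

$$\|\delta\|_G^2\ge\kappa\|\delta_S\|_2^2\ \text{ for all }\delta\quad\Longrightarrow\quad s_P(\beta)\le4|S|/\kappa. \tag{2}$$

### 2.2. Sparse Approximations Exist but Cannot Be Chosen Continuously

The first lemma combines Maurey's sampling argument (Pisier, 1981) with matching pursuit (Mallat and Zhang, 1993).

**Lemma 1 (Existence)** *For each $P\in\mathcal P$ there is a $\beta$ with $\|\beta\|_0\le s$ such that*

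$$\|\beta-\beta^*\|_G\le\|\beta^*\|_1\sqrt{2/s},\qquad \|G(\beta-\beta^*)\|_\infty\le2\|\beta^*\|_1/s.$$

*In particular, $\mathcal P_{s,\lambda}=\mathcal P$ when $s\lambda\ge2$.*

The second lemma is the source of the lower bound. It says that a sparse vector which always points in roughly the right direction cannot be tracked by any continuous map.

**Lemma 2 (Topological Obstruction)** *There is an absolute constant $C_1$ such that, for every $s$, some even $q\le C_1s$ has the following property. Let*

$$A=\{a\in[-1,1]^q:\|a\|_2^2\ge q/2\}.$$

*Suppose $f:A\to\mathbb R^q$ satisfies $\|f(a)\|_0\le s$ and $a'f(a)\ge\kappa>0$ for all $a$. Then for every continuous $F:A\to\mathbb R^q$ there is an $a\in A$ with $\|F(a)-f(a)\|_1\ge\kappa$.*

### 2.3. The Best Possible Sparse Target

**Theorem 1 (Minimax Rate over All Sparse Rules)** *Suppose $s\ge32$, $p\ge C_0s$, and $\Lambda\ge C_0(1\vee s\lambda)$. Then, for every $n$,*

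$$R_n^*\ \gtrsim\ n^{-1/2}+(B\wedge\sqrt s)(\lambda\wedge s^{-1}).$$

*If $B\le\sqrt s$ or $s\lambda\ge2$, the reverse inequality also holds. It is attained, for a suitable rule, by $\hat\theta=\mathbb E_n\alpha(X)Y$.*

The second term does not decrease with $n$. For fixed $s$ and $\lambda$, no sparse rule has functionals that are all uniformly consistently estimable.

**Corollary 1 (When Root-$n$ Estimation Is Possible)** *Along any sequence obeying the first three conditions of Theorem 1, $R_n^*=O(n^{-1/2})$ holds if and only if*

- *$\lambda\wedge s^{-1}=O(n^{-1/2})$, in the case $B=1$;*
- *$\sqrt n\lambda B=O(1)$, in the case $B\le\sqrt s$ and $s\lambda\le1$;*
- *$n=O(s)$, in the case $B=\infty$ and $s\lambda\ge2$.*

The second case is condition R.1(a), with $O(1)$ in place of $o(1)$. The third says that a target serving all functionals with $L^2$-bounded representers needs order $n$ terms.

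The lower bound is not tied to the normal equations. It applies to any sparse approximation that retains half of a strong signal.

**Corollary 2 (Other Notions of Approximation)** *Let $\Lambda=\infty$, $s\ge32$ and $p\ge C_0s$. Let $\beta_0$ be any map on $\mathcal P$ with $\|\beta_0\|_0\le s$ such that $\mathrm EY\gamma_0(X)\ge\frac12\mathrm EY\gamma^*(X)$ whenever $\mathrm EY\gamma^*(X)\ge1/8$. Then*

$$R_n(\beta_0,\mathcal P)\gtrsim(B\wedge\sqrt s)/s.$$

*This includes the best linear predictor on the best subset of size $s$.*

**Remark 1 (The Least Favorable Family)** *The proof uses one-factor designs with $G\succeq I/2$. By (2), every sparse rule has effective dimension at most $8s$ on this family. When $s\lambda\le1$, we may take $\Lambda=C_0$, so the designs have bounded condition number. On the same family, the lower bound $c(\lambda\wedge s^{-1})$ holds for a one-term representer $\alpha(x)=x_j$, for some $j$. It also holds for an average derivative $\mathrm E\partial_j\gamma_0(X)=\beta_{0j}$, for some $j$.*

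The next result shows that the dependence of the eigenvalue condition on $s\lambda$ is sharp.

**Theorem 2 (A Sparse Target Beyond the Threshold)** *Suppose $s\lambda\ge32\Lambda$, $\lambda\ge C\sqrt{\log p/n}$, and $(\Lambda/\lambda)\log p\le cn$. Then $\mathcal P_{s,\lambda}=\mathcal P$ and, for every $B\in[1,\infty]$,*

$$R_n^*\asymp n^{-1/2}.$$

The target is the mean of the sample Lasso over an event of high probability. Smoothing a selection procedure by averaging is the idea behind bagging (Bühlmann and Yu, 2002). What needs proof is that the average remains exactly sparse.

For example, fix $\lambda$ and take $B=1$, $p=n^2$ and $\Lambda=n^{1/4}$. Then $R_n^*\asymp n^{-1/4}$ when $s$ is a small multiple of $\Lambda/\lambda$, and $R_n^*\asymp n^{-1/2}$ when it is a large multiple.

**Remark 2 (Scope)** *The lower bounds are worst-case statements, matching the uniform validity sought by CNR. They carry over to any larger model. They do not cover rules tailored to the functional, or random targets such as those of Berk et al. (2013) and Rinaldo et al. (2019). The target in Theorem 2 depends on $n$, and we prove a rate for it but no limit law. We do not determine $R_n^*$ between the two eigenvalue thresholds, or beyond them when the growth conditions of Theorem 2 fail.*

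### 2.4. The Population Dantzig Selector and Lasso

The targets $\beta^D$ and $\beta^L$ of Examples 1 and 2 need not be sparse at every law. We therefore follow CNR and assume sparsity at the true law. Let $\mathcal Q^D_s$ be the set of $P\in\mathcal P$ at which $\beta^D$ is unique and $s_P(\beta^D)\le s$. Define $\mathcal Q_s^L$ in the same way.

**Theorem 3 (Minimax Rates for $\ell_1$-Regularized Targets)** *Let $B=1$, $\Lambda=\infty$, $s\ge48$, $p\ge C\vee(s\wedge\sqrt n)^3$, and $\log p\le n$. Then*

$$R_n(\beta^D,\mathcal Q_s^D)\asymp n^{-1/2}+\lambda,$$

$$R_n(\beta^L,\mathcal Q_s^L)\asymp n^{-1/2}+\min\Big\{\lambda,\ \sqrt{\frac{s\log p}n},\ \Big(\frac{\log p}n\Big)^{1/4}\Big\}.$$

**Remark 3 (Sharpness of R.1(a))** *The first rate shows that root-$n$ estimation of the target of CNR requires $\sqrt n\lambda=O(1)$, even with bounded effective dimension. The second gives the same conclusion for the Lasso as $p\to\infty$, although that target is continuous in $(G,\beta^*)$.*

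*The minimum of the last two terms is the rate $r_1$ in condition R.4 of CNR, with $B_n=1$ and $\tilde\ell_n\asymp\sqrt{\log p}$. It is their rate for estimating the entire function. De-biasing ordinarily replaces $r_1$ by $r_1r_2$, where $r_2$ is the error in the representer. Here $r_2=0$, yet the minimax error is of order $r_1$ once $\lambda\ge r_1$.*

## 3. Proofs

We use three elementary facts repeatedly.

**(T)** Let $Q_0,Q_1$ be mixtures of $n$-fold products of laws in $\mathcal Q$, with $\theta=t_i$ on all components of $Q_i$. If $\mathrm{TV}(Q_0,Q_1)<1/2$, then $|t_0-t_1|\le2r_n(\theta,\mathcal Q)$. Indeed, for $r>r_n$ and a suitable estimator, the events $\{|\hat\theta-t_i|\le r\}$ have $Q_i$-probability at least $3/4$, so they cannot be disjoint.

**(U)** Centered jointly Gaussian variables satisfy $\mathrm{Var}(UV)\le2\mathrm{Var}(U)\mathrm{Var}(V)$. Since $\mathrm{Var}(Y)\le2$, Chebyshev's inequality gives $|\mathbb E_n\alpha(X)Y-\theta^*|\le4/\sqrt n$ with probability at least $3/4$ when $\|\rho\|_G\le1$. Hence every target obeying (1) has $R_n\le4n^{-1/2}+B\lambda$.

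**(L)** Every target in Theorems 1–3 has $R_n\ge1/(10\sqrt n)$. To see this, take $G=I$, $\sigma=1$, $\rho=e_1$, and $\beta^*=ue_1$ with $u\in[-1,1]$. These laws belong to all the classes considered, since $\beta^D=\beta^L$ is the soft-thresholded $\beta^*$. By (1), $|\theta_0-u|\le\lambda$, so $\theta_0$ changes by at least $1$ between the endpoints. Divide $[-1,1]$ into $\lceil4\sqrt n\rceil$ equal steps. Adjacent sample laws have Kullback–Leibler divergence at most $1/8$, hence $\mathrm{TV}\le1/4$. Summing (T) over the steps gives $1\le10\sqrt nR_n$.

**Proof of Lemma 1.** Let $t=\|\beta^*\|_1$, which we may assume is positive. Put $m=\lceil s/2\rceil$ and $l=s-m$. Average $m$ independent vectors, each equal to $t\,\mathrm{sign}(\beta_j^*)e_j$ with probability $|\beta_j^*|/t$. The average has mean $\beta^*$ and expected squared $G$-distance at most $t^2/m$ from it. So some $m$-sparse $\beta^{(0)}$ satisfies $\|\beta^{(0)}-\beta^*\|_G^2\le t^2/m$.

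Given $\beta^{(i)}$, let $z^{(i)}=G(\beta^*-\beta^{(i)})$. Choose $j$ maximizing $|z_j^{(i)}|$, and set $\beta^{(i+1)}=\beta^{(i)}+z_j^{(i)}e_j$. Since $G_{jj}\le1$,

$$\|\beta^{(i+1)}-\beta^*\|_G^2\le\|\beta^{(i)}-\beta^*\|_G^2-\|z^{(i)}\|_\infty^2.$$

Summing over $i=0,\dots,l$ shows that some $i\le l$ has $\|z^{(i)}\|_\infty^2\le t^2/(m(l+1))\le4t^2/s^2$. This $\beta^{(i)}$ has all the stated properties. ■

**Proof of Lemma 2.** We use two classical results.

- The Borsuk–Ulam theorem (Matoušek, 2003): a continuous map from the unit sphere $S^d\subset\mathbb R^{d+1}$ to $\mathbb R^d$ takes equal values at some pair $\pm x$.
- Kashin's theorem (Kashin, 1977): there is an absolute $K\ge1$ such that, for every $d$, the space $\mathbb R^{2d}$ has a $d$-dimensional subspace $\mathcal K$ on which $\|v\|_2\le K\|v\|_1/\sqrt{2d}$.

Take $d=\lceil4K^2s\rceil$ and $q=2d\le10K^2s$. For $v\in\mathcal K$ and $|T|\le2s$, we have $\|v_T\|_1\le\sqrt{2s}\|v\|_2\le\|v\|_1/2$. This is the null space property familiar from compressed sensing:

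$$\|v_T\|_1\le\|v_{T^c}\|_1. \tag{3}$$

Next we map $S^d$ into $A$. For $x\in S^d$, let $y_j(x)=\sum_{l=0}^dx_lj^l$ for $j=1,\dots,q$. A nonzero polynomial of degree at most $d$ has at most $d$ roots. Hence the $d$-th largest of the numbers $|y_j(x)|$, denoted $h(x)$, is positive. It is also continuous and even. Let $a_j(x)$ be $y_j(x)/h(x)$ truncated to $[-1,1]$. The map $x\mapsto a(x)$ is continuous and odd. At least $d$ of its coordinates equal $\pm1$, so $a(x)\in A$.

Let $\Pi:\mathbb R^q\to\mathbb R^d$ be linear with kernel $\mathcal K$. Applying the Borsuk–Ulam theorem to $x\mapsto\Pi F(a(x))$ yields an $a\in A$ with

$$v:=F(a)-F(-a)\in\mathcal K.$$

The vector $u=f(a)-f(-a)$ has support $T$ of size at most $2s$, and $\|u\|_1\ge a'u\ge2\kappa$. By (3),

$$\|u-v\|_1\ge\|u\|_1-\|v_T\|_1+\|v_{T^c}\|_1\ge2\kappa.$$

Therefore $\|F-f\|_1\ge\kappa$ at $a$ or at $-a$. ■

**Proof of Theorem 1. Step 1.** Here we construct the family of laws. Take $q$ and $A$ from Lemma 2, and let $C_0=32C_1$. Set

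$$\nu^2=1\wedge(\Lambda/q),\qquad t=1\wedge(s\lambda/2).$$

The assumptions give $\nu^2\ge16\lambda$ and $s\nu^2\ge32$. Hence $t\ge16\lambda/\nu^2$.

Pad each $a\in A$ with zeros to obtain a vector in $\mathbb R^p$. Let $P_a$ be the law with

$$G_a=(I+\nu^2aa')/2,\qquad\beta^*_a=ta/q,\qquad\sigma=1.$$

The largest eigenvalue of $G_a$ is at most $(1+\nu^2q)/2\le\Lambda$, and $\|\beta_a^*\|_1\le t$. Since $2t/s\le\lambda$, Lemma 1 gives $P_a\in\mathcal P_{s,\lambda}$.

The vector $a$ is an eigenvector of $G_a$ with eigenvalue at least $\nu^2q/4$. Any solution $\beta$ of (1) under $P_a$ satisfies $|a'G_a(\beta_a^*-\beta)|\le q\lambda$. It follows that $|a'(\beta_a^*-\beta)|\le4\lambda/\nu^2\le t/4$. Since $a'\beta_a^*\ge t/2$, we obtain

$$a'\beta\ge t/4. \tag{4}$$

Also, $G_a^{-1}=2\{I-\nu^2aa'/(1+\nu^2\|a\|_2^2)\}$ and $\|a\|_1\le2\|a\|_2^2$. Thus for all $v$,

$$\|G_a^{-1}v\|_1\le6\|v\|_1,\qquad v'G_a^{-1}v\le2\|v\|_2^2. \tag{5}$$

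**Step 2.** Here we show that a rule with small risk is close to a continuous map. Fix a sparse rule with risk $R$, and write $\beta_a=\beta_0(P_a)$. Let $\pi$ be the projection on the first $q$ coordinates. By (4), the map $f(a)=\pi\beta_a$ satisfies the hypotheses of Lemma 2 with $\kappa=t/4$.

Since $A$ is compact, there is an $\eta>0$ such that $\|a-\tilde a\|_\infty<\eta$ implies

$$\mathrm{TV}(P_a^n,P_{\tilde a}^n)<1/2\quad\text{and}\quad G_{\tilde a}\preceq2G_a.$$

Consider such a pair. Put $w=\min\{B/(6q),1/(2\sqrt q)\}$. For $v\in\{-w,w\}^q$, padded with zeros, let $\rho=G_a^{-1}v$. By (5), $\|\rho\|_1\le B$, and $\|\rho\|_G\le1$ under both laws. So (T) gives $|\rho'(G_a\beta_a-G_{\tilde a}\beta_{\tilde a})|\le2R$. Maximizing over $v$,

$$\|f(a)-\pi G_a^{-1}G_{\tilde a}\beta_{\tilde a}\|_1\le2R/w. \tag{6}$$

Cover $A$ by finitely many open $\ell_\infty$ balls of radius $\eta$ with centers $a_i\in A$. Let $\phi_i(a)$ be proportional to $(\eta-\|a-a_i\|_\infty)_+$, normalized to sum to one. The map

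$$F(a)=\sum_i\phi_i(a)\,\pi G_a^{-1}G_{a_i}\beta_{a_i}$$

is continuous, and (6) gives $\|F(a)-f(a)\|_1\le2R/w$ for all $a$. Lemma 2 now yields

$$R\ge tw/8\gtrsim(B\wedge\sqrt s)(\lambda\wedge s^{-1}).$$

Together with (L), this proves the lower bound.

**Step 3.** Here we verify the last two claims of Remark 1. Suppose that each $e_j'G\beta_0$ with $j\le q$ has $r_n\le R$ on $\{P_a\}$. The matrix $G_a$ is block diagonal, so (T) and (5) give (6) with right side $12qR$. Hence $R\ge t/(48q)$.

Suppose instead that each $\beta_{0j}$ with $j\le q$ has $r_n\le R$. Then $\|f(a)-f(\tilde a)\|_1\le2qR$ for close pairs. Taking $F=\sum_i\phi_if(a_i)$ gives $R\ge t/(8q)$.

**Step 4.** Here we prove the upper bound. If $s\lambda\ge2$, use the rule supplied by Lemma 1. It satisfies $|\theta_0-\theta^*|\le(2B/s)\wedge\sqrt{2/s}$, so the deviation bound in (U) gives the claim. If $s\lambda<2$ and $B\le\sqrt s$, then $B\lambda\le2(B\wedge\sqrt s)(\lambda\wedge s^{-1})$, and (U) gives the claim for any rule. ■

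**Proof of Corollaries 1 and 2.** Corollary 1 is immediate from Theorem 1. For Corollary 2, use the family above with $\nu=t=1$. Under $P_a$,

$$\mathrm EY\gamma^*(X)=\|\beta_a^*\|_G^2\ge(a'\beta_a^*)^2/2\ge1/8.$$

Moreover, $\mathrm EYX'\beta$ is a positive multiple of $a'\beta$. The hypothesis therefore gives $a'\beta_0\ge a'\beta_a^*/2\ge1/4$. This is (4), and Step 2 applies unchanged.

For the best subset, Lemma 1 gives $\mathrm EY\gamma_0(X)=\|\beta^*\|_G^2-\|\beta^*-\beta_0\|_G^2\ge\|\beta^*\|_G^2-1/16$. So the hypothesis holds. ■

**Proof of Theorem 2.** By Lemma 1 and (L), only the upper bound needs proof. The support count in Step 1 follows Bickel et al. (2009). Concentration of the Lasso under Gaussian designs has been studied by Celentano et al. (2023), among others. We prove the form we need directly.

**Step 1.** Here we describe the sample Lasso. Let $m=\lfloor n/2\rfloor$. Write the first $m$ observations, divided by $\sqrt m$, as

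$$\mathbf X=m^{-1/2}ZG^{1/2},\qquad\mathbf e=m^{-1/2}\sigma\zeta,\qquad\mathbf y=\mathbf X\beta^*+\mathbf e,$$

where $g=(Z,\zeta)$ is an $m\times(p+1)$ standard Gaussian matrix. Let $\hat\beta$ minimize $\frac12\|\mathbf y-\mathbf X\beta\|_2^2+\frac\lambda2\|\beta\|_1$. Let $\mathcal E_0$ be the set of $g$ for which

- (a) $\|\mathbf X'\mathbf e\|_\infty+3\|\mathbf X'\mathbf X-G\|_{\max}\le\lambda/8$ and $\|\mathbf y\|_2\le2$;
- (b) $\|\delta\|_G\le2\|\mathbf X\delta\|_2$ whenever $\|\delta\|_0\le30\Lambda/\lambda$.

For suitable $C$ and $c$, we have $\mathrm P(\mathcal E_0)\ge0.95$. For (a), use Bernstein's inequality and a union bound. For (b), take a union bound over the at most $p^k$ supports of size $k=p\wedge\lfloor30\Lambda/\lambda\rfloor$. The least singular value of an $m\times k$ standard Gaussian matrix is below $\sqrt m-\sqrt k-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001).

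On $\mathcal E_0$, comparing the objective at $\hat\beta$ and $\beta^*$ gives $\|\hat\beta\|_1\le\|\beta^*\|_1+\|\hat\beta-\beta^*\|_1/4$. Thus $\|\hat\beta\|_1\le2$ and $\|\hat\beta-\beta^*\|_1\le3$. Define

$$\hat z=\mathbf X'(\mathbf y-\mathbf X\hat\beta),\qquad z=G(\beta^*-\hat\beta).$$

The vector $2\hat z/\lambda$ is a subgradient of the $\ell_1$ norm at $\hat\beta$, and $\|z-\hat z\|_\infty\le\lambda/8$ by (a). Therefore

$$\|z\|_\infty\le\tfrac58\lambda,\qquad|z_j|\ge\tfrac38\lambda\ \text{ if }\hat\beta_j\ne0,\qquad\|z\|_2^2\le\Lambda z'(\beta^*-\hat\beta)\le2\Lambda\lambda. \tag{7}$$

In particular, $\|\hat\beta\|_0\le15\Lambda/\lambda$.

**Step 2.** Here we show that $\hat\beta$ is Lipschitz on $\mathcal E_0$. Take $g,\tilde g\in\mathcal E_0$. Put $\Delta=\|g-\tilde g\|_F/\sqrt m$, $\hat\beta=\hat\beta(g)$, and $\delta=\hat\beta(\tilde g)-\hat\beta$. Monotonicity of subgradients gives $\delta'(\hat z(\tilde g)-\hat z(g))\ge0$. This rearranges to

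$$\|\tilde{\mathbf X}\delta\|_2^2\le(\tilde{\mathbf X}\delta)'\big[(\tilde{\mathbf y}-\tilde{\mathbf X}\hat\beta)-(\mathbf y-\mathbf X\hat\beta)\big]+\big((\tilde{\mathbf X}-\mathbf X)\delta\big)'(\mathbf y-\mathbf X\hat\beta).$$

The square bracket has norm at most $\Delta(\|\beta^*-\hat\beta\|_G^2+\sigma^2)^{1/2}\le4\Delta$. Also $\|\mathbf y-\mathbf X\hat\beta\|_2\le\|\mathbf y\|_2\le2$. By (b),

$$\|(\tilde{\mathbf X}-\mathbf X)\delta\|_2\le\Delta\|\delta\|_G\le2\Delta\|\tilde{\mathbf X}\delta\|_2.$$

Hence $\|\tilde{\mathbf X}\delta\|_2\le8\Delta$ and $\|\delta\|_G\le16\Delta$.

For $\|\rho\|_G\le1$, the map $g\mapsto\rho'G\hat\beta$ is thus $L$-Lipschitz on $\mathcal E_0$, with $L=16/\sqrt m$. Extend it to an $L$-Lipschitz function $H_\rho$ on the whole space. The Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013) give

$$\mathrm{Var}(H_\rho)\le L^2,\qquad\mathrm P(|H_\rho-\mathrm EH_\rho|>u)\le2e^{-u^2/(2L^2)}.$$

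**Step 3.** Here we define the target. Let

$$\mathcal E=\mathcal E_0\cap\Big\{\max_j|H_{e_j}-\mathrm EH_{e_j}|\le\lambda/16\Big\},\qquad\beta_0(P)=\mathrm E[\hat\beta\mid\mathcal E].$$

For large $C$, we have $\mathrm P(\mathcal E)\ge0.9$. By (7) and convexity, $\beta_0$ satisfies (1).

Fix $g_0\in\mathcal E$. Every $g\in\mathcal E$ satisfies $\|z(g)-z(g_0)\|_\infty\le\lambda/8$. By (7), the support of $\hat\beta(g)$ is then contained in the fixed set $\{j:|z_j(g_0)|\ge\lambda/4\}$. Again by (7), this set has at most $32\Lambda/\lambda\le s$ elements. So $\beta_0$ is a sparse rule.

**Step 4.** Here we estimate the target. Let $\hat\theta$ be the average of $(X_i'\rho)(X_i'\hat\beta)$ over the remaining observations. Given $g\in\mathcal E$, it has mean $H_\rho(g)$ and variance at most $8/m$. Since $\theta_0=\mathrm E[H_\rho\mid\mathcal E]$,

$$\mathrm E[(H_\rho-\theta_0)^21_{\mathcal E}]\le\mathrm E[(H_\rho-\mathrm EH_\rho)^21_{\mathcal E}]\le L^2.$$

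Two applications of Chebyshev's inequality give

$$\mathrm P(|\hat\theta-\theta_0|>5L+9/\sqrt m)\le0.1+0.04+8/81<1/4.\qquad■$$

**Proof of Theorem 3. Step 1.** Here we treat the Dantzig selector. By (U) and (L), it suffices to show $R_n\ge\lambda$. For $u$ near $1/2$, take $\sigma=1$, $\beta^*=(1,1,1,0,\dots,0)'/3$, and $G=\mathrm{diag}(M_u,I)$, where

$$M_u=\begin{pmatrix}1&0&u\\0&1&u\\u&u&1\end{pmatrix},\qquad M_u^{-1}\mathbf 1=\frac{(1-u,\ 1-u,\ 1-2u)'}{1-2u^2}.$$

A solution of least $\ell_1$ norm vanishes outside the first three coordinates. On those coordinates, the solutions of (1) are $\mathbf 1/3-M_u^{-1}z$ with $\|z\|_\infty\le\lambda$. The absolute row sums of $M_{1/2}^{-1}$ are $3,3,4$. So for $u$ near $1/2$, all these solutions have positive entries, and their $\ell_1$ norm is $1-z'M_u^{-1}\mathbf 1$.

For $u\ne1/2$, the unique minimizer has $z=\lambda(1,1,\mathrm{sign}(1-2u))'$. The least eigenvalue of $G$ is $1-\sqrt2u>1/4$, so $s_P(\beta^D)\le48$ by (2). With $\rho=e_3$,

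$$\theta_0=(1+2u)/3-\lambda\,\mathrm{sign}(1-2u).$$

Let $u$ approach $1/2$ from both sides and apply (T).

**Step 2.** Here we prove the upper bound for the Lasso. The bound $4n^{-1/2}+\lambda$ is (U). For the other two, let $\hat\mu=\mathbb E_nXY$, $\hat G=\mathbb E_nXX'$, and $\bar\tau=C\sqrt{\log p/n}$. By Bernstein's inequality, with probability at least $3/4$,

$$\|\hat\mu-G\beta^*\|_\infty+\|\hat G-G\|_{\max}\le\bar\tau. \tag{8}$$

Let $(\hat\beta,\hat v)$ minimize $\|\beta\|_1$ over the compact set defined by

$$\|\beta\|_1\le1,\qquad\|v\|_\infty\le1,\qquad v'\beta=\|\beta\|_1,\qquad\|\hat\mu-\hat G\beta-\lambda v\|_\infty\le\bar\tau.$$

Put $\hat\beta=0$ if the set is empty.

We have $\|\beta^L\|_1\le\|\beta^*\|_1\le1$ and $G(\beta^*-\beta^L)=\lambda v^L$, where $v^L$ is a subgradient of the $\ell_1$ norm at $\beta^L$. On the event (8), the pair $(\beta^L,v^L)$ is therefore feasible. Consequently $\delta=\hat\beta-\beta^L$ satisfies

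$$\|\delta\|_1\le2\wedge(\sqrt s\|\delta\|_G),\qquad\|G\delta-\lambda(v^L-\hat v)\|_\infty\le2\bar\tau.$$

Since $\delta'(v^L-\hat v)\le0$, we get $\|\delta\|_G^2\le2\bar\tau\|\delta\|_1$. As in Lemma 1 of CNR, this gives $\|\delta\|_G\le2\min\{\sqrt{\bar\tau},\sqrt s\,\bar\tau\}$. The estimator $\rho'\hat G\hat\beta$ has error at most $\bar\tau+\|\delta\|_G$, which is of the required order.

**Step 3.** Here we construct laws for the Lasso lower bound. By (L), we may assume $\lambda\ge n^{-1/2}$. Set

$$N=\Big\lfloor\frac{p-1}2\Big\rfloor,\qquad k=\Big\lfloor\frac s{12}\wedge\sqrt{\frac n{\log p}}\Big\rfloor,\qquad\tau=\frac1{40}\sqrt{\frac{\log p}n},$$

$$\eta=\frac1{\sqrt k}\wedge\frac\lambda{\tau k},\qquad h=\frac{\tau(1+3\eta^2k)}{1-k/N},\qquad c_*=\frac{\sqrt3\lambda+\tau k(1-2\eta^2)}{1+1/(2N)}.$$

Then $1\le k\le p^{1/3}$ and $\tau k\le1/40$. For $p\ge C$, we also have $N\ge p/3$, $h\le8\tau$, $h^2k\le0.04$, and $hk/N\le0.4\lambda$.

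Let $J_+,J_-\subset\{2,\dots,p\}$ be disjoint sets of size $N$. Let $X_1$, $\xi_0$ and the $\xi_j$ be independent standard normal variables. For $j\in J_\pm$, put

$$U_j=\xi_j+\xi_0\pm\eta X_1,\qquad X_j=U_j/\sqrt3.$$

Any remaining coordinate is an independent standard normal variable. Let $\bar U$ be the average of all $2N$ variables $U_j$.

For a sign $\omega$ and a set $S\subset J_\omega$ of size $k$, define

$$\zeta_S=\sum_{j\in S}U_j-\frac kN\sum_{j\in J_\omega}U_j=\sum_{j\in S}\xi_j-\frac kN\sum_{j\in J_\omega}\xi_j.$$

Let $P_S$ be the law with $Y=c_*\bar U+h\zeta_S+\varepsilon$ and $\sigma^2=1-h^2\mathrm{Var}(\zeta_S)$. It belongs to $\mathcal P$, because

$$\|\beta^*\|_1\le\sqrt3(|c_*|+2hk)\le3\lambda+30\tau k\le1.$$

We claim that its Lasso fit is $\gamma_S=\tau\sum_{j\in S}U_j$. Direct calculation gives

$$\mathrm EU_j(Y-\gamma_S)=\begin{cases}\sqrt3\lambda,&j\in S,\\ \sqrt3\lambda-3\tau\eta^2k-hk/N,&j\in J_\omega\setminus S,\\ \sqrt3\lambda-\tau\eta^2k,&j\in J_{-\omega},\end{cases}$$

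and $\mathrm EX_1(Y-\gamma_S)=-\omega\tau\eta k$. Since $\tau\eta^2k\le\tau\eta k\le\lambda$ and $3.4<2\sqrt3$, every $\mathrm EX_j(Y-\gamma_S)$ lies in $[-\lambda,\lambda]$. It equals $\lambda$ for $j\in S$. These are the optimality conditions, which proves the claim.

We have $\|\delta\|_G^2\ge\|\delta_S\|_2^2/3$ for all $\delta$. So (2) gives $s_P(\beta^L)\le12k\le s$, and $P_S\in\mathcal Q_s^L$. With $\rho=e_1$,

$$\theta_0(P_S)=\omega\tau\eta k=\omega\min\{\tau\sqrt k,\lambda\}. \tag{9}$$

**Step 4.** Here we show that the sign $\omega$ cannot be learned. We use the second moment method, as in Cai and Guo (2017). Let $P_0$ have the same design, with $Y=c_*\bar U+\varepsilon$ and $\sigma=1$. The vector $(Y-c_*\bar U,\ G^{-1/2}X)$ has covariance $I$ under $P_0$ and $I+D_S$ under $P_S$, where

$$D_S=\begin{pmatrix}0&v_S'\\v_S&0\end{pmatrix},\qquad v_S'v_T=h^2(|S\cap T|-k^2/N)\quad\text{for }S,T\subset J_\omega.$$

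Gaussian integration gives

$$\int\frac{dP_S\,dP_T}{dP_0}=\det(I-D_SD_T)^{-1/2}=(1-v_S'v_T)^{-1}\le e^{2h^2|S\cap T|}.$$

Let $Q_\omega$ be the uniform mixture of $P_S^n$ over the sets $S\subset J_\omega$ of size $k$. For independent uniform $S$ and $T$, the variable $|S\cap T|$ is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $k$ and $k/N$ (Hoeffding, 1963). Since $2nh^2\le0.08\log p$,

$$1+\chi^2(Q_\omega,P_0^n)\le\exp(k^2p^{0.08}/N)\le\exp(3p^{-1/4}).$$

For $p\ge C$, it follows that $\mathrm{TV}(Q_+,Q_-)<1/2$. By (T) and (9), $R_n\ge\min\{\tau\sqrt k,\lambda\}$. Finally, $\tau\sqrt k\asymp\sqrt{s\log p/n}\wedge(\log p/n)^{1/4}$. ■
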